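\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Db}{\mathbb D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A square-root law for boundary mixing]{A square-root law for boundary mixing by two-dimensional second-grade fluids}
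\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a second-grade fluid in a smooth, simply connected planar container can mix a passive, nondiffusive scalar when the tangential Navier-slip traction and its time derivative have size at most $M$. Mixing rates are understood uniformly in the scalar and in its release time, with a fixed prefactor. Suppose that the container is a disc, or that its boundary fails to be real analytic at more than six points, which is the generic case. Then eight fixed wall profiles produce exponential mixing at rate $c\sqrt M$ for all large $M$. Conversely, in every container the rate is at most $C\sqrt M\log M\log\log M$, and at most $C\sqrt M$ for any fixed finite set of smooth profiles. The obstruction is that a fast mixer also mixes its own generalized vorticity. We further show that, for smooth planar flows, the logarithm of the mix-norm is controlled by the square root of the variation of the velocity in time, up to an arbitrarily small power of its amplitude. Consequently, with the eight profiles, bringing a given scalar to mix-norm $\eps$ in a time $T\le|\log\eps|^{-2}$ costs $T^{-3/2}|\log\eps|^{2+o(1)}$.
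\end{abstract}

\maketitle

\section{Introduction}

An incompressible flow mixes a dye by drawing it into ever thinner filaments. In the absence of diffusion, the concentration solves
\begin{equation}\label{transport}
\partial_t\theta+u\cdot\nabla\theta=0,\qquad \theta(0)=\theta_0,
\end{equation}
and the progress of mixing is measured by a negative Sobolev norm of $\theta$; see \cite{LTD}. We use the norm of $(H^1(\Om))'$ and call it the mix-norm.

When the velocity can be prescribed freely, the best mixing rate is proportional to its amplitude. A bound on $\nabla u$ in $L^p$, $p>1$, allows at most exponential decay \cite{CDL,Seis,IKX}, and exponential decay is attained \cite{ACM,YZ,EZ}. On the torus, exponential mixing is also known for randomly forced Navier--Stokes flows \cite{BBPS}, and relaxation enhancement for controlled Euler flows \cite{KNRT}. Steady planar flows are at the other extreme: under suitable hypotheses they mix no faster than $1/t$ \cite{BM,HLZ}.

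In a closed vessel one acts on the wall, and the fluid equations determine the interior motion. Mixing by a tangential wall traction was formulated as an optimal control problem by Hu for Stokes flows \cite{Hu}, and by Hu and Wu for Navier--Stokes flows \cite{HuWu}; see \cite{HRZ} for feedback strategies. Kinra \cite{Kinra} recently extended the theory to second-grade fluids. The optimization results give existence of optimal controls and equations that they satisfy. They do not say how well these controls mix, or how much is gained by increasing the control budget.

We answer these questions for the passive model of \cite{Kinra}. Let $\Om\subset\R^2$ be bounded and simply connected, with $C^\infty$ boundary $\Gamma$, outer normal $n$ and tangent $\tau=n^\perp$. Given $\nu,\alpha>0$ and $\beta\ge0$, the velocity in \eqref{transport} solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
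&\partial_t(u-\alpha\Delta u)-\nu\Delta u+\curl(u-\alpha\Delta u)\times u+\nabla\pi=0,\quad \diver u=0&&\text{in }\Om,\\
&u\cdot n=0,\qquad [2\nu\,\Db(u)n+\beta u]\cdot\tau=g&&\text{on }\Gamma,
\end{aligned}
\right.
\end{equation}
with $u(0)=u_0$, where $\Db(u)$ is the symmetric gradient. The weak formulation contains the wall force $g+\frac\alpha\nu\partial_tg$. Accordingly, the control is measured in \cite{Kinra} by
\begin{equation}\label{norm}
\|g\|_{\cU(I)}^2:=\int_I\bigl(\|g\|_{H^{5/2}(\Gamma)}^2+\|\partial_tg\|_{H^{3/2}(\Gamma)}^2\bigr)dt .
\end{equation}
A control of size $M$ can sustain velocities of order $M$, so one might expect a mixing rate of order $M$. We show that the correct order is $\sqrt M$.

Our obstructions hold in every domain as above. The construction of controls uses the hypothesis
\begin{equation}\label{H}\tag{H}
\text{$\Gamma$ is a circle, or $\Gamma$ fails to be real analytic at more than six points.}
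\end{equation}
It holds for a generic smooth domain, and for a rectangle with smoothly rounded corners. Our results are the following.

\begin{itemize}
\item \emph{Arbitrarily fast exponential mixing} (Theorem~\ref{thm:fast}). Under \eqref{H}, for every large $N$ there is a control with $|g|\le CN$ and $|\partial_tg|\le CN^2$ that mixes every $H^1$ scalar at rate $cN$, whenever the scalar is released. It uses eight fixed wall profiles and does not depend on the scalar.

\item \emph{The square-root law} (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:law}). Suppose that \eqref{norm} is at most $M$ on each unit time interval. Then a mixing rate that is uniform in the scalar and in the release time, with a fixed prefactor, is at most $C\sqrt M\log M\log\log M$. This remains true after an arbitrarily long preparation of the fluid. For a fixed finite set of smooth profiles the bound is $C\sqrt M$, which matches the construction.

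\item \emph{A kinematic bound} (Theorem~\ref{thm:kinematic}). Consider a planar incompressible flow on a unit time interval, tangent to $\Gamma$, with $C^k$ norm at most $A$ and total variation in time at most $\Lambda^2$, where $k\ge2$ and $2\le\Lambda\le A$. It cannot bring the mix-norm of a given nonzero scalar below $\exp(-C\Lambda A^{4/k})$. The bounds of \cite{CDL,Seis,IKX} give $\exp(-CA)$.

\item \emph{The cost of terminal mixing} (Theorem~\ref{thm:cost} and Corollary~\ref{cor:optimal}). Assume \eqref{H}. With the eight profiles, reaching mix-norm $\eps$ from a given nonzero mean-zero $H^1$ scalar at a time $T\le|\log\eps|^{-2}$ costs $T^{-3/2}|\log\eps|^{2+o(1)}$. On a fixed horizon, the least mix-norm attainable with a large budget $M$ lies between $e^{-CM}$ and $e^{-c\sqrt M}$. We do not close this last gap.
\end{itemize}

The proofs exploit a feature of the second-grade model. The velocity is the sum of an instantaneous elliptic response to $g$ and a field induced by the generalized vorticity $q=\curl(u-\alpha\Delta u)$, and $q$ is transported without diffusion. A flow that mixes quickly therefore mixes $q$, which suppresses the induced field. In the construction, this keeps the nonlinear fluid close to a chosen stirring protocol for all time. In the converse direction, it shows that a fast mixer has to obtain its unsteadiness from the wall, where $\partial_tg$ is paid for.

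Several ingredients come from earlier work. Contraction of a negative Sobolev norm on average was proved on closed manifolds by Bedrossian, Flynn and Punshon-Smith \cite{BFPS} and by DeWitt and Dolgopyat \cite{DD}. Its stability under perturbations, including those that depend on the scalar, is due to Agresti, Cooperman and Flynn \cite{ACF}. We adapt this approach to a domain with boundary by means of a singular weight. Lemma~\ref{lem:expansion} uses the entropy argument of Furstenberg and Baxendale \cite{Furstenberg,Baxendale}. Lemma~\ref{lem:span} uses the analyticity of a free boundary along which two elliptic equations share Cauchy data, an idea going back to H.~Lewy; see \cite[Chapter VI]{KS}. The kinematic bound combines a new metric on particle separations with Yomdin's quantitative Sard theorem \cite{Yomdin,YC} and the Lusin--Lipschitz argument of \cite{CDL}.

Section~\ref{sec:form} fixes the setting. Section~\ref{sec:span} selects the wall profiles, and Section~\ref{sec:random} studies random stirring by the fields they generate. The controls are constructed in Section~\ref{sec:fast}. The upper bound for the rate is proved in Section~\ref{sec:barrier}, and the terminal problem is treated in Section~\ref{sec:cost}.

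\section{Mathematical formulation}\label{sec:form}

In this section, we define the mixing rate and rewrite \eqref{state} in terms of the generalized vorticity.

\subsection{Function spaces}
We write $(\cdot,\cdot)$ for the $L^2(\Om)$ product, $\av f$ for the mean of $f$ over $\Om$, and
\[
f^\circ:=f-\av f,\qquad \|f\|_{-1}:=\|f\|_{(H^1(\Om))'},\qquad \mu:=\nu/\alpha .
\]
A divergence-free field tangent to $\Gamma$ has the form $u=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$, where the stream function $\psi$ vanishes on $\Gamma$. Then $\curl u=\Delta\psi$ and $u\cdot\tau=\partial_n\psi$. On such fields, Korn's inequality shows that
\[
(u,v)_V:=(u,v)+2\alpha(\Db(u),\Db(v))+\frac{\alpha\beta}\nu\int_\Gamma u\cdot v\,dS
\]
defines a norm equivalent to that of $H^1$. Constants $c,C>0$ may depend on $\Om,\nu,\alpha,\beta$, and on a finite-dimensional space of profiles when one has been fixed.

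\subsection{Control problem}
Throughout, $u_0\in H^3(\Om)$ is divergence free and satisfies the boundary conditions in \eqref{state} with $g=0$. A \emph{control} is a function $g$ with $g(0)=0$ whose norm \eqref{norm} is finite on bounded intervals. By \cite[Section 3]{Kinra}, for each control and each $T$, system \eqref{state} has a unique solution with $u\in L^\infty(0,T;H^3)$ and $\partial_tu\in L^2(0,T;H^1)$. Testing its weak formulation with $u$ gives
\begin{equation}\label{energy}
\frac12\frac d{dt}\|u\|_V^2+2\nu\|\Db(u)\|_{L^2}^2+\beta\|u\|_{L^2(\Gamma)}^2=\int_\Gamma\Bigl(g+\frac\alpha\nu\partial_tg\Bigr)u\cdot\tau\,dS .
\end{equation}
The flow $X_{t,s}$ of $u$ from time $s$ to time $t$ is an area-preserving $C^{1,1/2}$ diffeomorphism of $\Ob$. The solution operator of \eqref{transport} is $S(t,s)\theta:=\theta\circ X_{t,s}^{-1}$.

\begin{definition}\label{def:mix}
A control on $[0,\infty)$ has \emph{budget} $M$ if $\|g\|_{\cU(t,t+1)}\le M$ for all $t\ge0$. Given $K\ge1$ and $\lambda>0$, it is \emph{$(K,\lambda)$-mixing from time $t_0$} if
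\[
\|S(t,s)\theta^\circ\|_{-1}\le Ke^{-\lambda(t-s)}\|\theta^\circ\|_{H^1}\qquad\text{for all }t\ge s\ge t_0,\ \theta\in H^1(\Om).
\]
\end{definition}

\subsection{Auxiliary results}
Let $\kappa$ be the curvature of $\Gamma$. The traction condition in \eqref{state} is equivalent to $\curl u=(2\kappa-\beta/\nu)u\cdot\tau+g/\nu$; see \cite[Section 2.3]{Kinra}. We are thus led to the problem
\begin{equation}\label{elliptic}
\Delta(1-\alpha\Delta)\psi=q\ \text{ in }\Om,\qquad \psi=0,\quad \Delta\psi-\Bigl(2\kappa-\frac\beta\nu\Bigr)\partial_n\psi=\frac g\nu\ \text{ on }\Gamma .
\end{equation}

\begin{lemma}[Decomposition of the velocity]\label{lem:dec}
Problem \eqref{elliptic} has a unique solution, which we write as $\nabla^\perp\psi=\cK q+\cL g$. For integers $m\ge0$ and for $0<b<1/2$,
\begin{equation}\label{KL}
\begin{gathered}
\|\cL g\|_{H^{m+2}}\le C_m\|g\|_{H^{m+1/2}(\Gamma)},\qquad \|\cK q\|_{H^{m+3}}\le C_m\|q\|_{H^m},\\
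\|\cK q\|_{H^2}\le C\|q\|_{-1},\qquad \|\cK q\|_{H^{3-b}}\le C_b\|q\|_{(H^b)'} .
\end{gathered}
\end{equation}
If $u$ solves \eqref{state}, $\omega:=\curl u$ and $q:=\omega-\alpha\Delta\omega$, then $u=\cL g+\cK q$ and
\begin{gather}
q(t)=e^{-\mu(t-s)}S(t,s)q(s)+\mu\int_s^te^{-\mu(t-r)}S(t,r)\omega(r)\,dr,\label{duhamel}\\
\|q(t)\|_{L^2}\le Ce^{Ct}\Bigl(\|u_0\|_{H^3}+\int_0^t\|g\|_{H^{1/2}(\Gamma)}\,dr\Bigr).\label{qL2}
\end{gather}
\end{lemma}

\begin{proof}
The weak form of \eqref{elliptic} is
\[
(\nabla^\perp\psi,\nabla^\perp\phi)_V=-(q,\phi)+\frac\alpha\nu\int_\Gamma g\,\partial_n\phi\,dS,\qquad \phi\in H^2\cap H^1_0,
\]
so the Lax--Milgram theorem gives a unique $\psi\in H^2\cap H^1_0$. The function $\Delta\psi$ solves a Dirichlet problem for $1-\alpha\Delta$ with datum $(2\kappa-\beta/\nu)\partial_n\psi+g/\nu$, and $\psi$ solves a Dirichlet problem for $\Delta$. Using the two regularity theories alternately gives the first three estimates. The fourth follows by interpolation.

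The curl of \eqref{state} is $\partial_tq+u\cdot\nabla q+\mu q=\mu\omega$. Since $u$ is Lipschitz and tangent to $\Gamma$, this gives \eqref{duhamel}. Finally, $\|\omega\|_{L^2}\le C(\|q\|_{L^2}+\|g\|_{H^{1/2}(\Gamma)})$, and Gronwall's lemma gives \eqref{qL2}.
\end{proof}

\begin{lemma}[Polynomials]\label{lem:poly}
Let $P$ be a polynomial of degree at most $k$ on a square $Q$ of side $\ell$.
\begin{itemize}
\item[(i)] For every Borel function $\phi\ge0$, we have $\int_Q\phi(P)|\nabla P|\,dx\le2k\ell\int_{P(Q)}\phi(h)\,dh$.
\item[(ii)] If $\ell\le1$ and $R>0$, the set $\{P(x):x\in Q,\ |\nabla P(x)|\le R\}$ can be covered by $C(k)$ intervals of length $R$.
\end{itemize}
\end{lemma}

\begin{proof}
On a segment parallel to a side of $Q$, the polynomial is constant or takes each value at most $k$ times. This gives (i). Part (ii) is Yomdin's theorem on near-critical values of polynomials \cite{Yomdin}; see also \cite[Chapter 1]{YC}.
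\end{proof}

\section{Nondegeneracy of the wall-driven fields}\label{sec:span}

In this section, we show that the fields $\cL g$ can move and deform fluid elements in every direction. This is the only place where \eqref{H} is used. Their stream functions, for $g\in C^\infty(\Gamma)$, are exactly the smooth solutions of
\begin{equation}\label{homog}
\Delta(1-\alpha\Delta)\psi=0\ \text{ in }\Om,\qquad\psi=0\ \text{ on }\Gamma .
\end{equation}

\begin{lemma}\label{lem:span}
Assume \eqref{H}. As $v$ ranges over $\cL C^\infty(\Gamma)$, the following maps are onto:
\begin{itemize}
\item[(a)] $v\mapsto(v(x),\nabla v(x))\in\R^2\times\mathfrak{sl}_2(\R)$, for each $x\in\Om$;
\item[(b)] $v\mapsto(v(x),v(y))\in\R^4$, for each pair of distinct points $x,y\in\Om$;
\item[(c)] $v\mapsto(v\cdot\tau,\partial_\tau(v\cdot\tau))(x)\in\R^2$, for each $x\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The Dirichlet problem for $\Delta(1-\alpha\Delta)$ is uniquely solvable, so $\partial_n\psi$ can be prescribed arbitrarily in \eqref{homog}. This proves (c).

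If (a) or (b) fails, some real distribution $\mathsf T\ne0$ annihilates all solutions of \eqref{homog}. It is a combination either of first and second derivatives at one interior point, or of first derivatives at two interior points. We identify $\R^2$ with $\mathbb C$.

\step{Step 1: $\Gamma$ has at most six points of nonanalyticity.}
Let $\chi$ solve $\Delta(1-\alpha\Delta)\chi=\mathsf T$ with $\chi=\partial_n\chi=0$ on $\Gamma$. It is smooth on $\Ob\setminus\operatorname{supp}\mathsf T$. For $\psi$ as in \eqref{homog}, Green's formula gives
\[
0=\mathsf T(\psi)=\alpha\int_\Gamma\Delta\chi\,\partial_n\psi\,dS .
\]
Hence $\Delta\chi=0$ on $\Gamma$, so all derivatives of $\chi$ of order at most two vanish there. The distribution $h:=\chi-\alpha\Delta\chi$ satisfies $\Delta h=\mathsf T$ and vanishes on $\Gamma$.

Let $\Phi$ map the unit disc conformally onto $\Om$. It is smooth up to the boundary, with $\Phi'\ne0$. Set $R:=\partial_\zeta(h\circ\Phi)$ away from the singular points. By Schwarz reflection, $R\,d\zeta$ extends to a meromorphic differential on the Riemann sphere with at most eight poles, counted with multiplicity.

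If $R\equiv0$, then $\chi=\alpha\Delta\chi$ off $\operatorname{supp}\mathsf T$, with zero Cauchy data on $\Gamma$. Then $\chi$ is supported in $\operatorname{supp}\mathsf T$, and $\mathsf T$ is zero or has order at least four. This is impossible, so $R\not\equiv0$. Since a meromorphic differential on the sphere has two more poles than zeros, $R$ has at most six zeros on the unit circle.

Let $|\zeta_0|=1$ and $R(\zeta_0)\ne0$. Near $\zeta_0$, the function $U:=(\partial_z\chi)\circ\Phi$ satisfies
\[
\alpha\Delta U=|\Phi'|^2U-R\,\overline{\Phi'},\qquad U=0,\quad\nabla U=0\quad\text{on }|\zeta|=1 .
\]
Since $U(\zeta_0)=0$, the implicit function theorem gives $\Phi'=F(\zeta,U,\Delta U)$ near $\zeta_0$. Here $F$ is real analytic, with invertible derivative in its last argument. The identity $\Delta\Phi'=0$ therefore takes the form
\[
\Delta^2U=G(\zeta,U,DU,D^2U,D^3U)
\]
with $G$ real analytic. By Morrey's theorem \cite{Morrey}, a smooth solution of an analytic strongly elliptic system with zero Dirichlet data on an analytic arc is analytic up to that arc. Thus $U$, and then $\Phi'$, are analytic up to the circle near $\zeta_0$. Hence $\Gamma$ is analytic near $\Phi(\zeta_0)$.

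\step{Step 2: The disc.}
By Step 1 and \eqref{H}, $\Om$ is a disc. After a dilation, which changes only $\alpha$ in \eqref{homog}, it is the unit disc. For $j\ge0$ define
\[
J_j(t):=\sum_{i\ge0}\frac{j!\,(t/4\alpha)^i}{i!\,(j+i)!},\qquad \rho_j(t):=4\alpha(j+1)\bigl(J_j(1)-J_j(t)\bigr),\qquad\psi_j:=z^j\rho_j(|z|^2).
\]
The function $z^jJ_j(|z|^2)$ is annihilated by $1-\alpha\Delta$. So $\psi_j$ solves \eqref{homog}, and $\mathsf T(\psi_j)=0$. Moreover $\rho_j(0)>0$, and $\rho_j(t)=1-t+O(1/j)$ in $C^2([0,1])$.

In case (a), write
\[
\mathsf T(\psi)=\bigl(a_0\Delta+a_1\partial_z+\bar a_1\partial_{\bar z}+a_2\partial_z^2+\bar a_2\partial_{\bar z}^2\bigr)\psi(x),\qquad a_0\in\R .
\]
If $x=0$, testing with $\psi_0,\psi_1,\psi_2$ gives $a_0=a_1=a_2=0$. If $x\ne0$, the term of order $j^2$ in $x^{-j}\mathsf T(\psi_j)$ gives $a_2=0$. The term of order $j$ then gives $a_1=4a_0x/(1-|x|^2)$. Therefore
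\[
0=\mathsf T(\psi_0)=a_0\Bigl(\Delta\psi_0+\frac{4|x|}{1-|x|^2}\partial_r\psi_0\Bigr)(x).
\]
Both terms in the bracket are negative, so $\mathsf T=0$.

In case (b), write $\mathsf T(\psi)=a_1\cdot\nabla\psi(x)+a_2\cdot\nabla\psi(y)$. For $\psi=\psi_j$ with $j\ge2$, the first term is $ja_1x^{j-1}(1-|x|^2)(1+o(1))$ if $a_1x\ne0$, and is zero otherwise. The same holds for the second term. If $a_1x$ and $a_2y$ were both nonzero, $(x/y)^j$ would have a finite nonzero limit, forcing $x=y$. Hence both vanish. We may assume $y\ne0$, so $a_2=0$. Then $a_1=0$ by case (a). Thus $\mathsf T=0$ in both cases, a contradiction.
\end{proof}

\begin{lemma}[Eight profiles]\label{lem:eight}
Assume \eqref{H}. For a residual set of $(g_1,\dots,g_8)\in C^\infty(\Gamma)^8$, the span $E$ of the $g_j$ has the following properties: the maps {\rm(a)--(c)} are onto when restricted to $\cL E$, and $g\mapsto\av{\curl\cL g}$ does not vanish identically on $E$.
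\end{lemma}

\begin{proof}
The last property is open and dense, because $\int_\Om\Delta\psi=\int_\Gamma\partial_n\psi$ can be prescribed. Each of (a)--(c) concerns a smooth family of surjections $P_y:C^\infty(\Gamma)\to\R^m$, where $y$ lies in a manifold $Y$ with $\dim Y+m\le8$.

Fix a compact set $Y_0\subset Y$. The tuples for which $(P_yg_j)_j$ spans $\R^m$ for all $y\in Y_0$ form an open set. To see that it is dense, take a finite-dimensional space $F$ containing a given tuple, such that $P_yF=\R^m$ for $y$ in a neighbourhood $Y_1$ of $Y_0$. The triples
\[
((g_j)_j,y,e)\in F^8\times Y_1\times\mathbb S^{m-1}\quad\text{with}\quad e\cdot P_yg_j=0\ \text{ for all }j
\]
form a manifold of dimension $\dim F^8+\dim Y+m-9<\dim F^8$. Its projection to $F^8$ is therefore a null set. Exhaust $Y$ by compact sets and apply Baire's theorem.
\end{proof}

\section{Contraction of a weighted mix-norm}\label{sec:random}

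In this section and the next, we assume \eqref{H} and fix $E$ as in Lemma~\ref{lem:eight}, with a Euclidean norm. Let $g$ be uniformly distributed in the unit ball $B_E$ of $E$, and let $f$ be the time-one map of the steady field $v=\cL g$. Let $F_k=f_k\circ\dots\circ f_1$ be a composition of independent copies of $f$. We find a Hilbert norm that $F_k$ contracts on average.

Fix $d\in C^\infty(\Ob)$, positive in $\Om$ and equal to $\dist(\cdot,\Gamma)$ near $\Gamma$. The quotient $(d\circ f)/d$ is smooth and positive on $\Ob$. The map $f$ acts on $Z:=\Ob\times\mathbb S^1$ by
\[
(x,\xi)\mapsto\bigl(f(x),\,Df(x)^{-\mathsf T}\xi/|Df(x)^{-\mathsf T}\xi|\bigr),
\]
and
\[
\Xi(f,x,\xi):=\log|Df(x)^{-\mathsf T}\xi|+2\log\frac{d\circ f}{d}(x)
\]
is a continuous additive cocycle over this action. The second term is needed at the wall, where the first has negative average in the normal direction.

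\begin{lemma}\label{lem:expansion}
There is $k$ such that $\Ex\,\Xi(F_k,x,\xi)>0$ for all $(x,\xi)\in Z$.
\end{lemma}

\begin{proof}
\step{Step 1: Stationary measures see volume contraction.}
Let $Y$ be $\Om\times\mathbb S^1$ or $\Gamma$, with its natural volume. Each $v\in\cL E$ induces a field $\hat v$ on $Y$, linear in $v$. Let $\hat f$ be its time-one map and $J(f,y)$ the Jacobian of $\hat f$. On $\Om\times\mathbb S^1$,
\[
\hat v=\bigl(v,-(\xi\cdot\nabla v\,\xi^\perp)\xi^\perp\bigr),\qquad\diver\hat v=2\,\xi\cdot\nabla v\,\xi,\qquad J=|Df^{-\mathsf T}\xi|^{-2}.
\]
By properties (a) and (c), for both choices of $Y$,
\begin{equation}\label{onto}
v\mapsto(\hat v(y),\diver\hat v(y))\in T_yY\times\R\quad\text{is onto for every }y\in Y .
\end{equation}
We claim that every stationary probability measure $m$ on $Y$ satisfies
\begin{equation}\label{entropy}
\Ex\int_Y\log J\,dm<0 .
\end{equation}

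The Markov operator maps the absolutely continuous part of $m$ to an absolutely continuous measure of the same mass, dominated by $m$. So this part is stationary, and hence so is the singular part. By \eqref{onto}, $v\mapsto\hat f(y)$ is a submersion at $v=0$, so no transition probability is carried by a null set. The singular part must therefore vanish, and $m=\rho\,dy$.

Set $Q:=\rho(\hat fy)J(f,y)/\rho(y)$. It is positive almost surely, by stationarity, and $\int Q\,dm\le1$. The function $\log Q-\log J$ is a coboundary of the stationary chain, and its positive part is integrable. By the ergodic theorem it has mean zero. Thus
\[
\Ex\int\log J\,dm=\Ex\int\log Q\,dm\le\Ex\int(Q-1)\,dm\le0 .
\]
Equality would force $Q=1$ almost surely. Then $m$ would be invariant under almost every $\hat f$, and by continuity under all of them, so that $\diver(\rho\hat v)=0$ for all $v\in\cL E$. Let $(v_j)$ be a basis of $\cL E$. By \eqref{onto} there are locally smooth functions $a_j$ with $\sum a_j\hat v_j=0$ and $\sum a_j\diver\hat v_j=1$. Then $\rho=\sum a_j\diver(\rho\hat v_j)=0$ in distributions, which is absurd. This proves \eqref{entropy}.

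\step{Step 2: Conclusion.}
If the lemma fails, for each $k$ there is a point of $Z$ at which $\Ex\,\Xi(F_k,\cdot)\le0$. A weak limit of the averaged laws of the first $k$ steps from these points is a stationary measure $m$ on $Z$ with $\Ex\int\Xi\,dm\le0$. We may take $m$ ergodic. Then $k^{-1}\Xi(F_k,x,\xi)$ has a nonpositive limit almost surely, and $m$ is carried either by $\Om\times\mathbb S^1$ or by $\Gamma\times\mathbb S^1$.

In the first case, $k^{-1}\log(d(F_kx)/d(x))\to0$ in probability, by stationarity. The limit is then $-\frac12\Ex\int\log J\,dm$, which is positive by \eqref{entropy}.

In the second case, \eqref{entropy} on $\Gamma$ shows that the tangential derivative satisfies $F_k'=e^{-k\chi+o(k)}$ for some $\chi>0$. In the frames $(\tau,n)$, each $Df_j$ is a bounded triangular matrix with diagonal $(f_j',1/f_j')$. Hence $|DF_k|\le e^{k\chi+o(k)}$ and $(d\circ F_k)/d=1/F_k'$. Since $|DF_k^{-\mathsf T}\xi|\ge|DF_k|^{-1}$, the limit is at least $-\chi+2\chi>0$. Both cases are contradictory.
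\end{proof}

By Lemma~\ref{lem:expansion} and compactness, we can fix $b\in(0,1/4)$ so small that $\sup_Z\Ex\,e^{-2b\,\Xi(F_k,\cdot)}<1$ for that value of $k$. These suprema are submultiplicative in $k$, so
\begin{equation}\label{rhok}
\varrho_k:=\sup_Z\Ex\,e^{-2b\,\Xi(F_k,\cdot)}\to0\qquad\text{as }k\to\infty .
\end{equation}
Let $\cH$ be the completion of $L^\infty(\Om)$ in the Hilbert norm
\[
\|\theta\|_\cH:=\|d^{-2b}\theta\|_{H^{-b}(\R^2)},
\]
where functions are extended by zero. Let $\cH_0$ be the closure of the mean-zero functions.

\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(i)] We have $\|\theta\|_{(H^b(\Om))'}\le C\|\theta\|_\cH\le C\|\theta\|_{L^\infty}$. A sequence that is bounded in $L^\infty$ and tends weakly to zero in $L^2$ tends to zero in $\cH$. The embedding $H^2(\Om)\subset\cH$ is Hilbert--Schmidt.
\item[(ii)] If $h$ is an area-preserving diffeomorphism of $\Ob$ and $\|h^{\pm1}\|_{C^{1,1/2}}\le R$, then $\|\theta\circ h^{-1}\|_\cH\le C(R)\|\theta\|_\cH$.
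\end{itemize}
\end{lemma}

\begin{proof}
For functions extended by zero, the norm of $H^{-b}(\R^2)$ is equivalent to that of $(H^b(\Om))'$. H\"older functions of exponent greater than $b$ are multipliers of $H^b(\Om)$. Since $d^{2b}\in C^{2b}$ and $d^{-2b}\in L^2$, the inequalities in (i) follow. The second assertion follows from the compactness of $L^2(\Om)\subset H^{-b}(\R^2)$. An orthonormal basis $(e_i)$ of $H^2$ satisfies $\sum_ie_i(x)^2\le C$, because point evaluations are uniformly bounded. Hence $\sum_i\|d^{-2b}e_i\|_{L^2}^2<\infty$.

For (ii), write
\begin{equation}\label{conj}
d^{-2b}(\theta\circ h^{-1})=(m_h\,d^{-2b}\theta)\circ h^{-1},\qquad m_h:=\Bigl(\frac d{d\circ h}\Bigr)^{2b}.
\end{equation}
The function $m_h$ is bounded in $C^{1/2}(\Ob)$ in terms of $R$, and composition with $h$ is bounded on $H^b(\Om)$.
\end{proof}

\begin{theorem}[Contraction on average]\label{thm:contract}
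For every $\delta>0$ there is $k$ such that
\[
\Ex\|\theta\circ F_k^{-1}\|_\cH^2\le\delta\|\theta\|_\cH^2\qquad\text{for all }\theta\in\cH_0 .
\]
\end{theorem}

\begin{proof}
Let $U\theta:=\theta\circ f^{-1}$ on $\cH_0$. For bounded self-adjoint $B$, set $\cT B:=\Ex[U^*BU]$. The map $\cT$ preserves order, and $(\cT^kI\,\theta,\theta)_\cH=\Ex\|\theta\circ F_k^{-1}\|_\cH^2$. It suffices to show that $r:=\lim_k\|\cT^kI\|^{1/k}<1$.

\step{Step 1: High frequencies.}
We claim that if $\theta_j\rightharpoonup0$ in $\cH_0$, then
\begin{equation}\label{high}
\limsup_j(\cT^kI\,\theta_j,\theta_j)_\cH\le\varrho_k\limsup_j\|\theta_j\|_\cH^2 .
\end{equation}
The distributions $\phi_j:=d^{-2b}\theta_j$ are supported in $\Ob$ and tend weakly to zero in $H^{-b}(\R^2)$. Pass to a subsequence realizing the left side of \eqref{high}. Along a further subsequence they have a microlocal defect measure \cite{Gerard}. This is a measure $\sigma\ge0$ on $Z$ such that $\av{P\phi_j,\phi_j}\to\int p\,d\sigma$ for every classical pseudodifferential operator $P$ of order $-2b$ with principal symbol $p$. In particular, $\sigma(Z)=\lim\|\theta_j\|_\cH^2$.

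Fix a realization $F$ of $F_k$. Extend it to a diffeomorphism of $\R^2$ equal to the identity outside a compact set, and extend $m_F$ smoothly. By \eqref{conj} and the change of variables formula for pseudodifferential operators, $\|\theta_j\circ F^{-1}\|_\cH^2=\av{P\phi_j,\phi_j}$, where on $Z$
\[
p=m_F^2\,|DF^{-\mathsf T}\xi|^{-2b}=e^{-2b\,\Xi(F,\cdot)} .
\]
Dominated convergence now gives \eqref{high}.

\step{Step 2: A fixed scalar.}
Let $\theta\in L^\infty$ have mean zero, and put $\theta_k:=\theta\circ F_k^{-1}$. We claim that
\begin{equation}\label{low}
\inf_k(\cT^kI\,\theta,\theta)_\cH=0 .
\end{equation}
The operator $\Theta\mapsto\Ex[\Theta\circ(f^{-1}\times f^{-1})]$ is an average of isometries of $L^2(\Om\times\Om)$. By strict convexity, a fixed point is invariant under each of them. It is thus annihilated by $v(x)\cdot\nabla_x+v(y)\cdot\nabla_y$ for all $v\in\cL E$. By property (b), it is constant on the connected set $\{x\ne y\}$.

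The mean ergodic theorem shows that the Ces\`aro means of $\Ex[\theta_k\otimes\theta_k]$ tend to zero in $L^2$. If $(e_i)$ is an orthonormal basis of $L^2(\Om)$, the Ces\`aro means of $\Ex\sum_i2^{-i}(\theta_k,e_i)^2$ therefore tend to zero. So, along a subsequence, $\theta_k\rightharpoonup0$ in $L^2$ almost surely. Lemma~\ref{lem:H}(i) and dominated convergence give \eqref{low}.

\step{Step 3: The spectral radius.}
Suppose that $r\ge1$. For $z>r$, let $A_z:=\sum_{k\ge0}z^{-k}\cT^kI$. Then $A_z\ge I$ and
\[
\cT A_z=z(A_z-I)\le z\bigl(1-\|A_z\|^{-1}\bigr)A_z .
\]
Iterating gives $r\le z(1-\|A_z\|^{-1})$, so $\|A_z\|\to\infty$ as $z\downarrow r$. Take $z_j\downarrow r$ and $B_j:=A_{z_j}/\|A_{z_j}\|$. For each fixed $k$,
\[
0\le B_j=z_j^{-k}\cT^kB_j+o(1)\le\cT^kI+o(1)\qquad\text{as }j\to\infty,
\]
with errors small in operator norm. By \eqref{low} and density, $B_j^{1/2}\theta\to0$ for each $\theta\in\cH_0$. By \eqref{high} and \eqref{rhok}, $B_j^{1/2}\theta_j\to0$ whenever $\theta_j\rightharpoonup0$. Hence $B_j^{1/2}\theta_j\to0$ for every weakly convergent sequence, and the same holds along subsequences. This contradicts $\|B_j\|=1$.
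\end{proof}

\section{Existence of fast mixing controls}\label{sec:fast}

In this section, we transfer Theorem~\ref{thm:contract} to the nonlinear system. Randomness serves only to show that a suitable next stroke always exists. The resulting control is deterministic.

\begin{theorem}\label{thm:fast}
Assume \eqref{H}, and let $E$ be as in Lemma~\ref{lem:eight}. There are constants $K\ge1$ and $c,C>0$, independent of $u_0$, with the following property. For every $N\ge C(1+\|u_0\|_{H^3}^2)$ there is a control $g\in C^\infty([0,\infty);E)$ with
\[
\sup_t\|g(t)\|_E\le CN,\qquad\sup_t\|\partial_tg(t)\|_E\le CN^2,
\]
which is $(K,cN)$-mixing from time $0$.
\end{theorem}

\begin{proof}
\step{Step 1: The strokes.}
Let $C_0$ be a constant for which Lemma~\ref{lem:H}(ii) holds whenever $\|h^{\pm1}-\mathrm{id}\|_{C^{1,1/2}}\le1$. Fix $k$ as in Theorem~\ref{thm:contract} with $\delta=1/(32C_0^2)$. Take $\eta\in C_c^\infty(0,1)$ with integral one. For $a=(g_1,\dots,g_k)\in B_E^k$, set
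\[
G_a(t):=k\sum_{i=1}^k\eta(kt-i+1)\,g_i\quad(0\le t\le1),\qquad \mathfrak c(a):=\mu\sum_{i=1}^k\av{\curl\cL g_i}.
\]
Let $F_a$ be the time-one flow map of $\cL G_a$. For uniformly distributed $a$, it has the law of $F_k$. The function $\mathfrak c$ is linear and nonzero. Hence there is $c_0>0$ such that each of the events $\{\mathfrak c\ge c_0\}$ and $\{\mathfrak c\le-c_0\}$ has probability at least $1/3$.

Put $t_j:=j/N$. We take
\[
g(t):=NG_{a_j}(Nt-j)\qquad\text{on }[t_j,t_{j+1}],
\]
with $a_j$ to be chosen inductively. Any such control is smooth, vanishes at $t=0$, and obeys the stated bounds. By \eqref{duhamel},
\[
q(t)=e^{-\mu t}S(t,0)q(0)+p(t),\qquad p(t):=\mu\int_0^te^{-\mu(t-r)}S(t,r)\omega(r)\,dr .
\]
The first term has $L^2$ norm at most $\sqrt N$. The function $p$ is locally bounded in time with values in $L^\infty$, and continuous with values in $L^2$. It is therefore continuous with values in $\cH$.

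\step{Step 2: Estimates for one stroke.}
Suppose that $\|p(t_j)\|_\cH\le N^{1/4}$, and let $a_j=a$ be arbitrary. As long as $t\le t_{j+1}$ and $\|p\|_\cH\le\sqrt N$ on $[t_j,t]$, the estimates \eqref{KL} and Lemma~\ref{lem:H}(i) give
\begin{equation}\label{boot}
\|\cK q\|_{C^{1,1/2}}\le C\|\cK q\|_{H^{3-b}}\le C\sqrt N,\qquad\|u\|_{C^{1,1/2}}\le CN .
\end{equation}
The interval has length at most $1/N$, so the flow maps between its times are uniformly bounded in $C^{1,1/2}$. Duhamel's formula and Lemma~\ref{lem:H} then give $\|p(t)\|_\cH\le C(N^{1/4}+1)<\sqrt N$ for large $N$. By continuity, \eqref{boot} holds on all of $[t_j,t_{j+1}]$.

In the time variable $Nt-j$, the velocity is $\cL G_a+N^{-1}\cK q$. Hence $X_{t_{j+1},t_j}=h\circ F_a$, where $h$ is the time-one map of the push-forward of $N^{-1}\cK q$ by the remaining part of the flow of $\cL G_a$. By \eqref{boot}, $\|h^{\pm1}-\mathrm{id}\|_{C^{1,1/2}}\le CN^{-1/2}\le1$. We also have $\|\omega\|_{L^\infty}\le CN$ and $\frac d{dt}\av p=\mu(\av\omega-\av p)$. For large $N$ we obtain
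\begin{align}
\|S(t_{j+1},t_j)\theta\|_\cH&\le C_0\|\theta\circ F_a^{-1}\|_\cH\qquad(\theta\in\cH),\label{s1}\\
\|p^\circ(t_{j+1})\|_\cH&\le C_0\|p^\circ(t_j)\circ F_a^{-1}\|_\cH+C_1,\label{s2}\\
|\av{p(t_{j+1})}-\av{p(t_j)}-\mathfrak c(a)|&\le CN^{-1/2}\le c_0,\label{s3}
\end{align}
where $C_1$ is independent of $N$, $j$ and $a$.

\step{Step 3: Selection of the strokes.}
Let $(e_i)$ be an orthonormal basis of the mean-zero subspace of $H^2(\Om)$, and define
\[
Y_j:=\sum_{l=0}^j2^{j-l}\sum_i\|S(t_j,t_l)e_i\|_\cH^2 .
\]
By Lemma~\ref{lem:H}(i), $Y_0<\infty$. Put $C_2:=c_0+\max|\mathfrak c|$. We choose the strokes so that, for all $j$,
\begin{equation}\label{induction}
\|p^\circ(t_j)\|_\cH\le2C_1,\qquad|\av{p(t_j)}|\le C_2,\qquad Y_j\le2Y_0 .
\end{equation}
This holds for $j=0$. If it holds for $j$, then Step 2 applies for large $N$. By Theorem~\ref{thm:contract} and Markov's inequality, each of the inequalities
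\[
C_0^2\|p^\circ(t_j)\circ F_a^{-1}\|_\cH^2\le\tfrac14\|p^\circ(t_j)\|_\cH^2,\qquad
C_0^2\sum_{l=0}^j2^{j-l}\sum_i\|(S(t_j,t_l)e_i)\circ F_a^{-1}\|_\cH^2\le\tfrac14Y_j
\]
fails with probability at most $1/8$. Since $1/4<1/3$, some $a$ satisfies both of them together with
\[
|\mathfrak c(a)|\ge c_0,\qquad\mathfrak c(a)\av{p(t_j)}\le0 .
\]
Take $a_j=a$. Then \eqref{s2} and \eqref{s3} give the first two bounds in \eqref{induction} for $j+1$. By \eqref{s1}, $Y_{j+1}\le\frac12Y_j+Y_0\le2Y_0$.

\step{Step 4: The mixing estimate.}
The bound on $Y_j$ gives $\|S(t_j,t_l)\theta^\circ\|_{-1}\le C2^{-(j-l)/2}\|\theta\|_{H^2}$ for all $j\ge l$. We also have $\|S(t_j,t_l)\theta^\circ\|_{-1}\le\|\theta\|_{L^2}$. Interpolation yields
\[
\|S(t_j,t_l)\theta^\circ\|_{-1}\le C2^{-(j-l)/4}\|\theta\|_{H^1}.
\]
By \eqref{boot}, the solution operators over parts of a stroke are uniformly bounded on $H^1$ and on $(H^1)'$. The estimate therefore extends to all $t\ge s\ge0$.
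\end{proof}

\section{Upper bound for the mixing rate}\label{sec:barrier}

In this section, we show that a control of large amplitude cannot do substantially better than the controls just constructed. Hypothesis \eqref{H} is not needed for this bound. We first estimate the length of streamlines.

\begin{lemma}\label{lem:length}
Let $M\ge3$ and $\Psi=\psi_0+P_0$. Assume that $P_0$ is a polynomial of degree at most two, $\Delta(1-\alpha\Delta)\psi_0=0$ in $\Om$, and $\|\psi_0\|_{C^1(\Ob)}\le M$. Then
\[
\int_{\Om\cap\{|\Psi|\le1\}}|\nabla\Psi|\,dx\le C\log^2M,
\]
with $C$ independent of $P_0$.
\end{lemma}

\begin{proof}
Interior analyticity gives $|D^j\psi_0(x)|\le MC^jj!\,\dist(x,\Gamma)^{-j}$ for $j\ge1$. Cover $\{\dist(\cdot,\Gamma)\ge1/M\}$ by Whitney squares $Q$ whose sides $\ell_Q$ are comparable to a small fixed multiple of $\dist(Q,\Gamma)$. Then $\sum\ell_Q\le C\log M$. On each $Q$, the Taylor polynomial $P$ of $\Psi$ of degree $\lceil C\log M\rceil$ satisfies $\|\Psi-P\|_{C^1(Q)}\le1$. By Lemma~\ref{lem:poly}(i),
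\[
\int_{Q\cap\{|\Psi|\le1\}}|\nabla\Psi|\le|Q|+\int_{Q\cap\{|P|\le2\}}|\nabla P|\le C\ell_Q\log M .
\]
These squares contribute at most $C\log^2M$.

The remaining strip is covered by $CM$ squares of side $1/M$. On each of them, a polynomial $P=P_0+\text{const}$ satisfies $|\Psi-P|\le C$ and $|\nabla(\Psi-P)|\le M$. The same argument bounds the contribution of each such square by $C/M$.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $M\ge3$. If a control has budget $M$ and is $(K,\lambda)$-mixing from some time $t_0$, then
\[
\lambda\le C\sqrt M\,\log M\,(1+\log K+\log\log M).
\]
If it takes values in a finite-dimensional space $E\subset C^\infty(\Gamma)$, then
\[
\lambda\le C_E\sqrt M\,(1+\log K).
\]
The constants do not depend on $u_0$ or $t_0$.
\end{theorem}

\begin{proof}
Write $u=v+w$, where
\[
v:=\cL g+\av q\,\cK1,\qquad w:=\cK q^\circ,
\]
and set $y(t):=\|q^\circ(t)\|_{-1}$. The budget gives $\sup_t\|g\|_{H^{3/2}(\Gamma)}\le CM$.

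\step{Step 1: The mean of $q$.}
We have $\frac d{dt}\av q=\mu(\av\omega-\av q)$. Suppose first that $\beta>0$ or that $\Om$ is not a disc. Then no nonzero rigid motion tangent to $\Gamma$ has zero dissipation. By Korn's inequality, the dissipation in \eqref{energy} controls $\|u\|_V^2$. Hence $\|u\|_{H^1}\le CM$ for large $t$, and then $|\av q|\le CM$ for large $t$.

If $\Om$ is a disc and $\beta=0$, then $\cK1$ is the rigid rotation with vorticity one. In this case the field $\av q\cK1$ contributes neither to $\omega^\circ$ nor to $\av\omega-\av q$.

In both cases, after increasing $t_0$, the estimates \eqref{KL} give
\begin{equation}\label{omega}
\|\omega^\circ\|_{H^1}+\Bigl|\frac d{dt}\av q\Bigr|\le C(M+y)\qquad\text{for }t\ge t_0 .
\end{equation}
Moreover, the stream function $\psi(t)$ of $v(t)$ has the form required in Lemma~\ref{lem:length}, with $CM$ in place of $M$. In the first case, take $P_0=\av q|x|^2/4$. In the second, the stream function of $\av q\cK1$ is itself quadratic.

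\step{Step 2: The fluid mixes its own generalized vorticity.}
Put
\[
t_c:=\int_0^\infty\min\{1,Ke^{-\lambda t}\}\,dt=\frac{1+\log K}\lambda .
\]
We may assume that $t_c$ is smaller than a fixed constant, since otherwise there is nothing to prove. By \eqref{duhamel}, \eqref{omega} and the mixing hypothesis,
\[
y(t)\le e^{-\mu(t-t_0)}\|q(t_0)\|_{L^2}+C\int_{t_0}^t\min\{1,Ke^{-\lambda(t-r)}\}\,(M+y(r))\,dr .
\]
As $Ct_c\le1/2$, this shows first that $y$ is bounded, and then that $\limsup_{t\to\infty}y\le2CMt_c$. Consequently, for large $t$,
\begin{equation}\label{slow}
\|w\|_{L^\infty}\le CMt_c,\qquad\|\partial_tv\|_{L^\infty}\le C\bigl(M+\|\partial_tg\|_{H^{3/2}(\Gamma)}\bigr).
\end{equation}

\step{Step 3: An almost invariant scalar.}
For each $s\ge t_0$ we construct a Lipschitz function $\theta$ such that
\begin{equation}\label{test}
|\theta|\le1,\qquad\|\theta^\circ\|_{L^2}^2\ge c_1,\qquad\|\nabla\theta\|_{L^1}+\|v(s)\cdot\nabla\theta\|_{L^1}\le B .
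\end{equation}
Here $c_1>0$ is a constant, and $B=C\log^2M$ in general, while $B=C_E$ for $E$-valued controls. We take $B\ge3$.

For $E$-valued controls, $\psi(s)$ lies in a fixed finite-dimensional space of smooth functions that vanish on $\Gamma$. We take $\theta=\psi(s)/\|\psi(s)\|_{L^\infty}$, or a fixed nonconstant function if $\psi(s)=0$.

In general, let $\Psi(x):=\psi(s,x)+e\cdot x$, with $e$ uniformly distributed in a disc of radius $R$ about the origin. For $x\ne x'$, the probability that $|\Psi(x)-\Psi(x')|\le2$ is at most $C/(R|x-x'|)$. Integrate in $(x,x')$ and take $R=R(\Om)$ large. We find $e$ for which the set of such pairs has measure at most $|\Om|^2/16$. If $m$ is a median of $\Psi$, it follows that $|\{|\Psi-m|\le1\}|\le|\Om|/4$.

Set $\theta:=\max\{-1,\min\{1,\Psi-m\}\}$. It takes each of the values $\pm1$ on a set of measure at least $|\Om|/4$, and $v(s)\cdot\nabla\theta=-e^\perp\cdot\nabla\theta$. Lemma~\ref{lem:length}, applied to $\Psi-m$, gives \eqref{test}.

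\step{Step 4: Comparison of the two time scales.}
Let $t_*:=C_*\log(KB)/\lambda$, where $C_*\ge1$ is a large constant. Then $t_*\ge t_c$. We show that
\begin{equation}\label{tstar}
t_*\ge c\,(BM)^{-1/2},
\end{equation}
which implies both assertions. We may assume $t_*\le1$. By averaging, there are arbitrarily large $s$ with $\int_s^{s+t_*}\|\partial_tg\|_{H^{3/2}(\Gamma)}\,dt\le CMt_*$. For such $s$, \eqref{slow} gives $\|u(t)-v(s)\|_{L^\infty}\le CMt_*$ on $[s,s+t_*]$. Let $S:=S(s+t_*,s)$, and let $\theta$ be as in \eqref{test}. Then
\begin{equation}\label{almost}
\|S\theta-\theta\|_{L^1}\le\int_s^{s+t_*}\|u\cdot\nabla\theta\|_{L^1}\,dt\le CBt_*(1+Mt_*).
\end{equation}

Extend $\theta$ by reflection and mollify at a scale $\ell\le1$. This gives $\theta_\ell$ with $\|\theta-\theta_\ell\|_{L^2}^2\le C\ell B$ and $\|\theta_\ell\|_{H^1}\le C/\ell$. Take $\ell$ to be a small constant multiple of $1/B$, and apply the mixing hypothesis to $\theta_\ell$. If $C_*$ is large, we get
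\[
|(S\theta^\circ,\theta^\circ)|\le\frac{c_1}4+CB^2Ke^{-\lambda t_*}\le\frac{c_1}2 .
\]
On the other hand, $(S\theta^\circ,\theta^\circ)\ge c_1-2\|S\theta-\theta\|_{L^1}$. By \eqref{almost}, $Bt_*(1+Mt_*)\ge c$. Since $B\le CM$, this gives \eqref{tstar}.
\end{proof}

\begin{corollary}[Square-root law]\label{cor:law}
Assume \eqref{H}, and let $E$ and $K$ be as in Theorem~\ref{thm:fast}. Let $\lambda_*(M)$ be the supremum of those $\lambda$ for which some control of budget $M$ is $(K,\lambda)$-mixing from some time. Define $\lambda_E(M)$ in the same way, using only $E$-valued controls. Then, for all large $M$,
\[
c\sqrt M\le\lambda_E(M)\le C\sqrt M,\qquad c\sqrt M\le\lambda_*(M)\le C\sqrt M\log M\log\log M .
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:fast} with $N$ a small multiple of $\sqrt M$, together with Theorem~\ref{thm:barrier}.
\end{proof}

\section{Cost of terminal mixing}\label{sec:cost}

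In this section, we consider one scalar and one terminal time. The argument of Section~\ref{sec:barrier} is no longer available, because nothing is assumed about mixing on subintervals. We use instead a bound that involves no fluid equation.

\subsection{A kinematic estimate}

\begin{theorem}\label{thm:kinematic}
Let $k\ge2$ be an integer and let $2\le\Lambda\le A$. Let $u=v+w$ on $[0,1]\times\Ob$, where $v$ and $w$ are divergence free and tangent to $\Gamma$, $v\in W^{1,1}(0,1;C(\Ob))$, and
\[
\sup_t\|v\|_{C^k}\le A,\qquad\int_0^1\|\partial_tv\|_{L^\infty}\,dt\le\Lambda^2,\qquad\sup_t\|w\|_{C^1}\le\frac{\Lambda^2}A .
\]
For every nonzero $\theta_0\in L^2(\Om)$ there is $C=C(\Om,k,\theta_0)$ such that the solution of \eqref{transport} satisfies
\[
\|\theta(1)\|_{-1}\ge\exp\bigl(-C\Lambda A^{4/k}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\psi$ be the stream function of $v$ and let $X_t$ be the flow of $u$. Define
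\begin{gather*}
W:=(\Lambda^2+|v|^2)^{1/2},\qquad I(t):=\Lambda^2+\|\partial_tv(t)\|_{L^\infty},\\
\sigma(t,h):=\min_{y\in\Ob}\bigl(\Lambda+|v(t,y)|+|h-\psi(t,y)|\bigr),\qquad\Sigma(t,x):=\sigma(t,\psi(t,x)).
\end{gather*}
Thus $\Sigma$ is a regularization of the least speed on the level set of $\psi$ through $x$. The function $\sigma$ is $1$-Lipschitz in $h$, and $\Lambda\le\Sigma\le2W$.

\step{Step 1: A metric on separations.}
Fix $x\ne x'$ and put $z:=X_t(x')-X_t(x)$. In this step, $v$, $\nabla v$, $W$ and $\Sigma$ are evaluated at $(t,X_t(x))$, and a dot denotes the time derivative along this trajectory. As long as $|z|\le A^{-2}$, Taylor's formula gives
\[
\dot z=\nabla v\,z+O(\Lambda^2A^{-1}|z|),\qquad\dot v=\nabla v\,v+O(I).
\]
Let $p:=v\times z=v_1z_2-v_2z_1$. Since $\nabla v$ has trace zero, the leading terms in $\dot p$ cancel. Also $\dot\psi=\partial_t\psi+w\cdot\nabla\psi$ and $\|\partial_t\psi\|_{L^\infty}\le CI$. Hence
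\begin{equation}\label{pdot}
|\dot p|\le CI|z|,\qquad|\dot\Sigma|\le CI .
\end{equation}
Let $\hat z:=z/|z|$ and $m:=\Lambda|z|/W$. Since $\Lambda^2/A\le I/\Lambda$, we have
\[
\frac{\dot m}m=\frac{\Lambda^2\,\hat z\cdot\nabla v\,\hat z+\bigl(|v|^2\,\hat z\cdot\nabla v\,\hat z-v\cdot\nabla v\,v\bigr)}{W^2}+O\Bigl(\frac I\Lambda\Bigr).
\]
The component of $v$ orthogonal to $z$ has length $|p|/|z|$. The expression in parentheses is therefore at most $C|\nabla v||v||p|/|z|$ in absolute value. It follows that
\begin{equation}\label{mdot}
\dot m\le C\Bigl(\frac{\Lambda|\nabla v|}W+\frac I\Lambda\Bigr)m+C\frac{\Lambda|\nabla v|}{W}\,\frac{|p|}W .
\end{equation}
Now set $\cN:=m+|p|/\Sigma$. Then $|z|/A\le\cN\le A|z|$. We combine \eqref{pdot} and \eqref{mdot}, using $\Lambda\le\Sigma\le2W$ and $|z|=mW/\Lambda$. This gives
\begin{equation}\label{Ndot}
\dot\cN\le H(t,X_t(x))\,\cN,\qquad H:=C\Bigl(\Lambda\frac{|\nabla v|}W+\frac I\Lambda\,\frac W\Sigma\Bigr).
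\end{equation}

\step{Step 2: The integral of $H$.}
Fix $t$, and extend $\psi$ to $\R^2$ with $C^{k+1}$ norm at most $CA$. Cover $\Ob$ by $C\ell^{-2}$ squares $Q$ of side $\ell:=A^{-1/k}$. The Taylor polynomial $P_Q$ of $\psi$ of degree $k$ satisfies
\[
|D^j(\psi-P_Q)|\le CA\ell^{k+1-j}=C\ell^{1-j}\quad\text{on }Q,\qquad j=0,1,2 .
\]
In particular, $W$ is comparable to $\Lambda+|\nabla P_Q|$ on $Q\cap\Om$. Lemma~\ref{lem:poly}(i), applied to $\partial_iP_Q$, gives
\begin{equation}\label{int1}
\int_\Om\frac{|\nabla v|}W\le C\sum_Q\Bigl(\ell+\sum_{i=1}^2\int_Q\frac{|\nabla\partial_iP_Q|}{\Lambda+|\partial_iP_Q|}\Bigr)\le C\ell^{-1}\log A .
\end{equation}

Suppose that $\sigma(t,h)\le R$, so that $R\ge\Lambda$. Then $h$ lies within $CR$ of a value $P_Q(y)$, for some $Q$ and some $y\in Q$ with $|\nabla P_Q(y)|\le CR$. By Lemma~\ref{lem:poly}(ii),
\[
|\{h:\sigma(t,h)\le R\}|\le C\ell^{-2}R .
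\]
Summing over dyadic values of $R$ between $\Lambda$ and $CA$, we find
\[
\int_{|h|\le CA}\frac{dh}{\sigma(t,h)}\le C\ell^{-2}\log A .
\]
Since $\sigma\ge2$ and $\sigma$ is $1$-Lipschitz, $\Sigma$ is comparable to $\sigma(t,P_Q)$ on $Q\cap\Om$. Another application of Lemma~\ref{lem:poly}(i) gives
\begin{equation}\label{int2}
\int_\Om\frac W\Sigma\le C+C\sum_Q\int_Q\frac{|\nabla P_Q|}{\sigma(t,P_Q)}\le C\ell^{-3}\log A .
\end{equation}
As $\int_0^1I\,dt\le2\Lambda^2$, the bounds \eqref{int1} and \eqref{int2} yield
\[
\int_0^1\int_\Om H\,dx\,dt\le D:=C\Lambda A^{4/k}.
\]

\step{Step 3: The mix-norm.}
Let $0<\eta<1$. The flow preserves area, so the set $G$ of points with $\int_0^1H(t,X_t(x))\,dt\le D/\eta$ satisfies $|\Om\setminus G|\le\eta$. Let $x\in G$ and $|x-x'|<A^{-4}e^{-D/\eta}$. Then \eqref{Ndot} and a continuity argument give
\[
|z(t)|\le A^2e^{D/\eta}|x-x'|<A^{-2}\qquad\text{on }[0,1].
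\]
For all other $x'$ we use $|z|\le\operatorname{diam}\Om$. Since $\log A\le CD$, the map $X_1$ is Lipschitz on $G$ with constant $e^{CD/\eta}$. The hypotheses are invariant under time reversal. So the same bound holds for $X_1^{-1}$ on a set $G'$ with $|\Om\setminus G'|\le\eta$.

Choose a Lipschitz function $\phi$ with $(\theta_0,\phi)\ge\frac34\|\theta_0\|_{L^2}^2$, and then $\eta$ with $2\|\phi\|_{L^\infty}\sqrt\eta\le\frac14\|\theta_0\|_{L^2}$. Extend $\phi\circ X_1^{-1}$ from $G'$ to a function $\tilde\phi$ on $\Om$ with the same Lipschitz constant and with $|\tilde\phi|\le\|\phi\|_{L^\infty}$. Then
\[
(\theta(1),\tilde\phi)\ge(\theta_0,\phi)-2\|\phi\|_{L^\infty}\sqrt\eta\,\|\theta_0\|_{L^2}\ge\tfrac12\|\theta_0\|_{L^2}^2,\qquad\|\tilde\phi\|_{H^1}\le Ce^{CD/\eta}.
\]
The theorem follows by duality.
\end{proof}

\subsection{Application to the control problem}
Fix a nonzero $\theta_0\in H^1(\Om)$ with mean zero. From now on, constants may also depend on $\theta_0$ and $u_0$. For a finite-dimensional space $E\subset C^\infty(\Gamma)$, define
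\[
\mathcal C_E(T,\eps):=\inf\bigl\{\|g\|_{\cU(0,T)}:\ g\text{ is an $E$-valued control and }\|\theta(T)\|_{-1}\le\eps\bigr\}.
\]

\begin{theorem}\label{thm:cost}
Let $0<\delta<1$ and $L:=\log(1/\eps)$. The following bounds hold for all sufficiently small $\eps$, uniformly in $0<T\le1$.
\begin{itemize}
\item[(i)] For every finite-dimensional $E\subset C^\infty(\Gamma)$,
\[
\mathcal C_E(T,\eps)\ge c_\delta\,T^{-3/2}\min\{L^2,LT^{-1/2}\}^{1-\delta}.
\]
\item[(ii)] If \eqref{H} holds and $E$ is as in Lemma~\ref{lem:eight}, then $\mathcal C_E(T,\eps)\le CT^{-3/2}L^2$.
\end{itemize}
In the setting of {\rm(ii)}, it follows that $\mathcal C_E(T,\eps)=T^{-3/2}L^{2+o(1)}$ as $\eps\to0$, uniformly for $T\le L^{-2}$.
\end{theorem}

\begin{proof}
For (ii), apply Theorem~\ref{thm:fast} with $N=CL/T$. The control reaches mix-norm $\eps$ at time $T$, and $\|g\|_{\cU(0,T)}\le CN^2\sqrt T$.

For (i), let $g$ be admissible in the definition of $\mathcal C_E$, and fix an integer $k\ge8/\delta$. After rescaling time to $[0,1]$, the velocity is $v+w$, where
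\[
v(t):=T\cL g(Tt),\qquad w(t):=T\cK q(Tt).
\]
Since $g(0)=0$, we have $\sup_t\|g\|_E\le\int_0^T\|\partial_tg\|_E\,dt\le C\sqrt T\|g\|_{\cU(0,T)}$. Put
\[
A:=C\bigl(1+T^{3/2}\|g\|_{\cU(0,T)}\bigr)
\]
with a large constant $C\ge4$. By \eqref{KL}, \eqref{qL2} and the equivalence of norms on $E$,
\[
\sup_t\|v\|_{C^k}\le A,\qquad\int_0^1\|\partial_tv\|_{L^\infty}\,dt\le A,\qquad\sup_t\|w\|_{C^1}\le TA .
\]
Theorem~\ref{thm:kinematic} applies with $\Lambda:=\max\{\sqrt A,\sqrt T\,A\}$ and gives $L\le C\Lambda A^{4/k}$. Hence
\[
\min\{L^2,LT^{-1/2}\}\le CA^{1+\delta}.
\]
For small $\eps$, the left side is large. Then $A\le CT^{3/2}\|g\|_{\cU(0,T)}$, and (i) follows.
\end{proof}

We finally return to the optimization problem of \cite{Kinra}, without the enstrophy reward. It consists in minimizing
\[
\mathrm J(g):=\frac12\|\theta(T)\|_{-1}^2+\frac\gamma2\|g\|_{\cU(0,T)}^2
\]
over all controls with $\|g\|_{\cU(0,T)}\le M$. Minimizers exist by \cite[Section 4]{Kinra}.

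\begin{corollary}\label{cor:optimal}
Assume \eqref{H} and fix $T>0$. There are $c,C>0$ such that, for all large $M$,
\[
e^{-CM}\le\inf_{\|g\|_{\cU(0,T)}\le M}\|\theta(T)\|_{-1}\le e^{-c\sqrt M}.
\]
Moreover, for large $M$ and small $\gamma$, every minimizer of $\mathrm J$ satisfies
\[
\|\theta(T)\|_{-1}\le e^{-c\sqrt M}+C\sqrt\gamma\,\log^2(1/\gamma).
\]
\end{corollary}

\begin{proof}
By \eqref{KL} and \eqref{qL2}, $\int_0^T\|u\|_{C^1}\,dt\le CM$. Hence $\|\theta(T)\|_{H^1}\le Ce^{CM}$, and the lower bound follows from $\|\theta_0\|_{L^2}^2\le\|\theta(T)\|_{H^1}\|\theta(T)\|_{-1}$.

The control of Theorem~\ref{thm:fast} is admissible when $N\le c\sqrt M$. It satisfies $\|\theta(T)\|_{-1}\le Ce^{-cN}$ and $\mathrm J(g)\le Ce^{-cN}+C\gamma N^4$. Take $N=c\sqrt M$ for the first upper bound, and $N=\min\{c\sqrt M,C\log(1/\gamma)\}$ for the second.
\end{proof}

\section{Conclusion and future perspectives}

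In a disc or a generic container, a second-grade fluid can be stirred from the wall so as to mix exponentially at any prescribed rate. In the control norm natural to the model, the price of a uniform rate $\lambda$ is $\lambda^2$, up to logarithms. This price comes from the time derivative of the traction, since an amplitude of order $\lambda$ is enough.

Three questions are left open. The first is whether \eqref{H} can be dropped; our proof of Lemma~\ref{lem:span} does not cover ellipses, for example. The second is the gap in Corollary~\ref{cor:optimal}. On a fixed horizon, the wall might build up a generalized vorticity of order $M$ and leave it to stir the fluid. Theorem~\ref{thm:barrier} limits what this can do for the uniform rate, but not what it can do for one scalar at one time. The third concerns the active scalar of \cite{Kinra}. There the source $\partial_1\theta$ in the equation for $q$ is not controlled by the norm of Section~\ref{sec:random}.

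\end{document}
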